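# Conditional SMC with Backward Sampling Needs Only Two Particles on Stable State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Markovian score climbing needs a Markov kernel that keeps moving in high dimensions. For state-space models, a standard choice is conditional sequential Monte Carlo (CSMC) with backward sampling. Existing guarantees that are uniform in the time horizon $T$ require a sufficiently large number of particles $N$, together with a strong mixing condition that essentially confines the states to a compact set. This paper shows that two particles suffice. Under strong mixing, for every $N\ge2$, one transition contracts the Kullback-Leibler (KL) divergence by a factor $A/(A+N-1)$, where $A$ is independent of $T$ and $N$. On atomless state spaces, the mixing time is then $\Theta(1+\log T/\log N)$. We also replace strong mixing by a drift condition on the negative log-likelihood and bounds on the transition density. With bootstrap proposals, the spectral gap is then bounded below uniformly in $T$ for every fixed $N\ge 2$. This covers the stochastic volatility model with fixed parameters, persistence in $[0,1)$, and absolute returns bounded away from zero and infinity. Without such conditions, adding particles can shrink the spectral gap exponentially.

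## 1 Introduction

Inclusive variational inference (VI) approximates a posterior $\pi(\mathbf z)=p(\mathbf z\mid\mathbf x)$ by minimizing $D_{\mathrm{KL}}(\pi\parallel q_\lambda)$ over a family $q_\lambda$. The gradient of this objective is an expectation under $\pi$. Markovian score climbing (MSC, Naesseth et al. 2020) estimates it with a Markov chain, using either conditional importance sampling (CIS) or, for time series, conditional sequential Monte Carlo (CSMC, Andrieu et al. 2010).

How should the computational budget of such a chain be spent? Anonymous (n.d.) identified CIS as an independent Metropolis-Hastings (IMH) kernel with Barker's acceptance ratio. They argued that many cheap chains are preferable to one chain with many proposals (see also Kim et al. 2022). Their analysis also exposes an obstacle: these kernels reject almost everything when the KL divergence is large. For a time series of length $T$, this divergence typically grows linearly in $T$. On their stochastic volatility benchmark, none of the MSC variants recovered the marginal likelihood.

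This paper shows that cheap chains remain effective at every horizon, provided that the selection among proposals is made separately at each time step. CSMC with backward sampling (Whiteley, 2010) does exactly this. The best existing result for that kernel, due to Karjalainen et al. (2023), is a mixing time of $\mathcal O(\log T)$ for *sufficiently large* $N$ under *strong mixing*. The first restriction excludes cheap chains. The second excludes Gaussian autoregressive dynamics, and hence stochastic volatility. We remove the first restriction, and for the spectral gap we remove both at once.

**Contribution Summary** **(i)** Under strong mixing, we prove KL contraction for every $N\ge2$ and determine the order of the mixing time jointly in $T$ and $N$ (**Section 3.1**). **(ii)** Under a drift condition and density bounds that allow unbounded states, we prove a horizon-free spectral gap for bootstrap proposals and every fixed $N\ge2$ (**Sections 3.2 and 4**). **(iii)** We show that in general the spectral gap is not monotone in $N$ (**Section 3.3**).

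## 2 Background and Motivation

### 2.1 State-Space Posteriors

The latent path is $\mathbf z=(z_1,\dots,z_T)$. Each $z_t$ lies in a standard Borel space with a reference measure $dz$. The posterior density is

$$\pi(\mathbf z)\propto\prod_{t=1}^T M_t(z_{t-1},z_t)\,G_t(z_t),\tag{1}$$

where $M_t$ is a transition density, $G_t$ is proportional to the likelihood of the $t$th observation, and $z_0$ is a dummy state.

### 2.2 Conditional Importance Sampling with One Pool per Time Step

**The Kernel** A *pool* $Y_t$ is an unordered collection of $N$ points, counted with multiplicity. Let $r_t$ be a proposal density that may depend on the earlier pools $Y_{<t}$. Algorithm 1 defines a kernel $P_N$.

> **Algorithm 1: One transition of $P_N$**
>
> **Input:** current path $\mathbf z$, number of particles $N$
>
> 1. For $t=1,\dots,T$, form $Y_t$ from $z_t$ and $N-1$ independent *fresh particles* drawn from $r_t$.
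> 2. Among the $N^T$ paths $\mathbf z'$ with $z_t'\in Y_t$, output one with probability proportional to $\pi(\mathbf z')/\prod_t r_t(z'_t)$.

For $T=1$ this is CIS, and for $T=1$, $N=2$ it is IMH with Barker's ratio. In general, Step 2 costs $\mathcal O(TN^2)$ by dynamic programming. Taking $r_t$ to be the factors of a mean-field $q_\lambda$ gives an embedded hidden Markov model sampler (Neal, 2003).

**Bootstrap Proposals** The bootstrap choice is

$$r_t(z)=\frac{\sum_{y\in Y_{t-1}}G_{t-1}(y)M_t(y,z)}{\sum_{y\in Y_{t-1}}G_{t-1}(y)},\qquad r_1=M_1 .\tag{2}$$

Step 2 then factorizes into *backward sampling*. One picks $z'_T\in Y_T$ with probability proportional to $G_T$, and then each $z'_t\in Y_t$ with probability proportional to $G_t(\cdot)M_{t+1}(\cdot,z'_{t+1})$. This is CSMC with multinomial resampling and backward sampling, and it costs $\mathcal O(TN)$.

**The kernel is a two-block Gibbs sampler.** Let $\mathbb P$ be the joint law of $\mathbf z\sim\pi$ and the pools $Y=(Y_1,\dots,Y_T)$. Its density is $\pi(\mathbf z)/\prod_t r_t(z_t)$ times a function of $Y$, so Step 2 samples from $\mathbb P(\mathbf z\mid Y)$. Hence $P_N$ is $\pi$-reversible and positive semidefinite. Its norm on centered functions is (Liu et al., 1994)

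$$\rho_N=\sup_{f}\frac{\mathbb V[\mathbb E[f(\mathbf z)\mid Y]]}{\mathbb V[f(\mathbf z)]}=\sup_g\frac{\mathbb V[\mathbb E[g(Y)\mid\mathbf z]]}{\mathbb V[g(Y)]}.\tag{3}$$

The *spectral gap* is $1-\rho_N$. The average of any $f\in L^2(\pi)$ over $k$ steps of $B$ independent stationary chains has variance at most

$$\frac{2\,\mathbb V_\pi[f]}{(1-\rho_N)\,Bk}.\tag{4}$$

## 3 Dependence of Conditional SMC on the Number of Particles

### 3.1 Strongly Mixing Models

**Assumption A.** The reference measures are probability measures, and all $M_t$, $G_t$ and $r_t$ take values in $[1/\kappa,\kappa]$.

For bootstrap proposals, the condition on $r_t$ follows from the condition on $M_t$.

**Theorem 1.** *Under Assumption A, there is $A$ depending only on $\kappa$ such that, for all $T\ge1$, $N\ge2$ and all laws $\mu$,*

$$D_{\mathrm{KL}}(\mu P_N\parallel\pi)\le\frac{A}{A+N-1}\,D_{\mathrm{KL}}(\mu\parallel\pi).$$

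*Moreover, if $z_1$ is not almost surely constant,*

$$\frac1{1+\kappa^7(N-1)}\le\rho_N\le\frac A{A+N-1}.$$

*Proof.* See Appendix A.1.

**Why do errors not accumulate over time?** Fix the path at all odd times. The states at even times become independent, and each is hidden in its own CIS pool. The proposal of a pool depends on earlier pools, but not on which of their entries belongs to the path. This allows a bound for a single pool to extend to the whole path with no loss in $T$.

Let $t_{\mathrm{mix}}(\varepsilon)$ be the least $k$ such that $\|P_N^k(\mathbf z,\cdot)-\pi\|_{\mathrm{TV}}\le\varepsilon$ for every $\mathbf z$.

**Theorem 2.** *Under Assumption A, there is $C$ depending only on $\kappa$ such that, for all $T\ge1$, $N\ge2$ and $\varepsilon\in(0,1/2]$,*

$$t_{\mathrm{mix}}(\varepsilon)\le C\Big(1+\frac{\log(T/\varepsilon)}{\log N}\Big).$$

*If the reference measures are atomless, then also $t_{\mathrm{mix}}(1/2)>\log T/\log(\kappa^8N)$.*

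*Proof.* See Appendix A.2.

Since the upper bound holds from every starting point, it applies when the proposals are adapted between iterations.

**Corollary 1.** *Suppose that Assumption A holds with the same $\kappa$ for every value of $\lambda$. Run $n$ iterations of MSC with $B$ parallel two-particle chains. Let each chain make $\lceil C\log(TBn/\varepsilon)\rceil$ transitions per iteration, where $\varepsilon\le1/2$ and $C=C(\kappa)$. This run can be coupled with stochastic gradient descent using $B$ exact posterior samples per iteration, so that all iterates agree with probability at least $1-\varepsilon$.*

*Proof.* Apply Theorem 2 with accuracy $\varepsilon/(Bn)$, and maximally couple each of the $Bn$ samples with an exact one. □

### 3.2 Unbounded State Spaces

For Gaussian dynamics, the conditional law of $z_t$ moves arbitrarily far when its neighbors do, so the single-pool bound is no longer uniform. We ask instead that the dynamics pull the state toward regions of high likelihood.

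**Assumption B.** The proposals are given by (2), and $G_t=e^{-U_t}$ with $0\le U_t<\infty$ and $U_0=0$. There are constants $a\in(0,1)$, $b$, $\bar m$ and a positive function $m$ such that, for all $t$:

1. $\int M_t(z,z')\,U_t(z')\,dz'\le a\,U_{t-1}(z)+b$ for all $z$.
2. $M_t\le\bar m$, and $M_t(z,z')\ge m(R)$ whenever $U_{t-1}(z)\le R$ and $U_t(z')\le R$.

**Theorem 3.** *Under Assumption B, for every $N\ge2$ there is $c>0$, depending only on $N,a,b,\bar m$ and $m$, such that*

$$1-\rho_N\ge c\qquad\text{for all }T\ge1.$$

*Proof.* See Appendix A.3.

By (4), a stationary two-particle chain therefore produces one effective sample in $\mathcal O(T)$ operations, for every square-integrable function of the whole path. This is the order of the cost of writing down one path.

**How are the tails controlled?** The proof reveals the pools one at a time. Resampling favors high likelihood, so the fresh particles stay in the bulk on average, whatever the retained path does. An almost-orthogonality argument then shows that all pools that touch the tails together explain only a small fraction of the variance of any function. The remaining pools are compared with local moves of the backward sampler.

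### 3.3 More Particles Can Hurt

Under Assumption A, Theorem 1 shows that $\rho_N$ decreases like $1/N$ up to constants. Without assumptions, monotonicity fails by an exponential factor.

**Proposition 1.** *For every $N\ge2$, there is a model with $T=2$, three states and bootstrap proposals for which $1-\rho_2=1/6$ and $1-\rho_N\le4\,(2/3)^{N-1}$.*

*Proof.* On $\{0,1,2\}$, let $M_1$ be uniform and $M_2$ the identity. Take $G_1=(1,\epsilon,\epsilon)$ and $G_2=(0,1,1)$. Then $\pi$ is uniform on the paths $(1,1)$ and $(2,2)$, and the gap is twice the probability of switching between them.

With two particles, this probability is $\frac13\cdot\frac12\cdot\frac12$. With $N$ particles, $Y_1$ contains the state $0$ except with probability $(2/3)^{N-1}$. When it does, some fresh particle in $Y_2$ is nonzero with probability at most $N^2\epsilon$. Choose $\epsilon=(2/3)^{N-1}/N^2$. □

## 4 Examples

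**Corollary 2.** *For bootstrap proposals and every fixed $N\ge2$, the spectral gap is bounded below uniformly in $T$ and in the data in the following models. The parameters and data bounds are fixed, $\sigma>0$, and $z_1$ has a fixed nondegenerate Gaussian law.*

1. ***Stochastic volatility:*** *$z_t\sim\mathcal N(\mu+\phi(z_{t-1}-\mu),\sigma^2)$ and $x_t\sim\mathcal N(0,e^{z_t})$, where $0\le\phi<1$ and $0<x_-\le|x_t|\le x_+$.*
2. ***Nonlinear autoregression in $\mathbb R^d$:*** *$z_t\sim\mathcal N(F(z_{t-1}),\sigma^2I)$ and $x_t\sim\mathcal N(z_t,I)$, where $|F(z)|\le\phi|z|+F_0$, $0\le\phi<1$ and $|x_t|\le x_+$.*

*Proof.* In the first model, take $U_t(z)=\frac12(z+x_t^2e^{-z}-1-\log x_t^2)\ge0$. Then

$$\int M_t(z,z')U_t(z')\,dz'\le\phi z/2+C(1+e^{-\phi z}).$$

Considering $z\to\pm\infty$ gives B1 for any $a\in(\phi,1)$. In the second model, $U_t(z)=|z-x_t|^2/2$ satisfies B1 for any $a\in(\phi^2,1)$. In both, the sublevel sets of $U_t$ are bounded uniformly in $t$, which gives B2. □

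## 5 Related Works

**Convergence of CSMC** Without backward sampling, Chopin & Singh (2015), Lindsten et al. (2015) and Andrieu et al. (2018) proved uniform ergodicity. Their bounds require $N$ to grow at least linearly in $T$ to remain stable. Singh et al. (2017) obtained stability with fixed $N$ under strong mixing by updating the path in blocks. For backward sampling, under strong mixing and with $N$ sufficiently large, Lee et al. (2020) proved an $\mathcal O(T)$ coupling time and Karjalainen et al. (2023) proved an $\mathcal O(\log T)$ mixing time. The latter also show that $\log T$ is optimal and bound the spectral radius. They remark that the dependence on $N$ might differ from the $1/N$ of independent states. Theorem 1 shows that, for the spectral radius, it does not. We know of no earlier horizon-free gap with fixed $N$ for models such as those in Section 4.

**Pools and Gibbs Samplers** Algorithm 1 and its Gibbs representation are not new. They come from Neal (2003), Andrieu et al. (2010) and Whiteley (2010). Finke et al. (2016) describe the connections among these methods.

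**Proof Techniques** The passage from one pool to many is in the spirit of the tensorization of maximal correlation (Witsenhausen, 1975). Lemma 2 is a one-dimensional, general state space version of the block factorization of Caputo & Parisi (2021), and uses an inequality of the type introduced by Cesi (2001). Lemma 3 is the weighting argument of Hairer & Mattingly (2011). Bounds like Lemma 4 appear in the stability theory of particle filters (Whiteley, 2013).

## 6 Conclusions

Under either strong mixing or Assumption B, CSMC with backward sampling and a single fresh particle per time step has a spectral gap that does not vanish with the horizon. Running many minimal chains in parallel is therefore justified for long time series in these classes.

Several limitations remain. The constants are not optimized and may grow quickly with the dimension of a single state. The constant in Theorem 3 depends on $N$, and we do not prove a logarithmic mixing time under Assumption B. Static parameters are held fixed throughout.

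## References

Andrieu, C., Doucet, A., and Holenstein, R. Particle Markov chain Monte Carlo methods. *JRSS B*, 2010.

Andrieu, C., Lee, A., and Vihola, M. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 2018.

Anonymous. Inclusive variational inference with independent Metropolis-Hastings. Manuscript, n.d.

Caputo, P. and Parisi, D. Block factorization of the relative entropy via spatial mixing. *Communications in Mathematical Physics*, 2021.

Cesi, F. Quasi-factorization of the entropy and logarithmic Sobolev inequalities for Gibbs random fields. *Probability Theory and Related Fields*, 2001.

Chopin, N. and Singh, S. S. On particle Gibbs sampling. *Bernoulli*, 2015.

Finke, A., Doucet, A., and Johansen, A. M. On embedded hidden Markov models and particle Markov chain Monte Carlo methods. Preprint, 2016.

Hairer, M. and Mattingly, J. C. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.

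Holley, R. and Stroock, D. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 1987.

Karjalainen, J., Lee, A., Singh, S. S., and Vihola, M. Mixing time of the conditional backward sampling particle filter. arXiv:2312.17572, 2023.

Kim, K., Oh, J., Gardner, J. R., Dieng, A. B., and Kim, H. Markov chain score ascent: A unifying framework of variational inference with Markovian gradients. In *NeurIPS*, 2022.

Lee, A., Singh, S. S., and Vihola, M. Coupled conditional backward sampling particle filter. *Annals of Statistics*, 2020.

Lindsten, F., Douc, R., and Moulines, E. Uniform ergodicity of the particle Gibbs sampler. *Scandinavian Journal of Statistics*, 2015.

Liu, J. S., Wong, W. H., and Kong, A. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, 1994.

Naesseth, C., Lindsten, F., and Blei, D. Markovian score climbing: Variational inference with KL(p||q). In *NeurIPS*, 2020.

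Neal, R. M. Markov chain sampling for non-linear state space models using embedded hidden Markov models. Technical report, University of Toronto, 2003.

Singh, S. S., Lindsten, F., and Moulines, E. Blocking strategies and stability of particle Gibbs samplers. *Biometrika*, 2017.

Whiteley, N. Discussion of "Particle Markov chain Monte Carlo methods". *JRSS B*, 2010.

Whiteley, N. Stability properties of some particle filters. *Annals of Applied Probability*, 2013.

Witsenhausen, H. S. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 1975.

## A Proofs

We extend the model to $t>T$ with one-point state spaces and $M_t=G_t=1$. This preserves both assumptions, after replacing $m$ by $\min(m,1)$ and $\bar m$ by $\max(\bar m,1)$.

Let $\beta_t(z)$ be the expectation of $\prod_{s>t}G_s(z_s)$ under the dynamics $M$ started at $z_t=z$. Under $\pi$, the path is a Markov chain with transition densities

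$$Q_t(z,z')=M_t(z,z')\,G_t(z')\,\beta_t(z')/\beta_{t-1}(z).$$

### A.1 Proof of Theorem 1

Under Assumption A we have $\sup\beta_t/\inf\beta_t\le\kappa^2$, so $\kappa^{-6}\le Q_t\le\kappa^6$.

For a law $\nu$ and a reference law, let $K(X\mid X')$ be the $\nu$-expected KL divergence between their conditional laws of $X$ given $X'$. We use the chain rule and the following consequence of convexity:

$$K(X\mid X')\le K(X\mid X',X'')\quad\text{if }X\perp X''\mid X'\text{ under the reference law.}\tag{5}$$

We also write

$$\operatorname{Ent}_p(h)=\inf_{c>0}\int\big(h\log(h/c)-h+c\big)\,dp.$$

This functional is convex in $h$. Its integrand is nonnegative, so $p\le Cr$ implies $\operatorname{Ent}_p\le C\operatorname{Ent}_r$ (Holley & Stroock, 1987).

**Lemma 1.** *Let the reference law of $(z,y_1,\dots,y_{N-1})$ be $p\otimes r^{\otimes(N-1)}$, where $w=p/r$ satisfies $\sup w/\inf w\le W$. If the density of $\nu$ relative to this law is symmetric in all $N$ arguments, then*

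$$K(z)\le\frac W{N-1}\,K(y_{1:N-1}\mid z).$$

*Proof.* The chain rule, (5) and symmetry give $K(y_{1:N-1}\mid z)\ge(N-1)K(y_1\mid z)$. The density $h$ of $(z,y_1)$ relative to $p\otimes r$ is symmetric. Therefore

$$K(z)=\operatorname{Ent}_p\Big(\int h(\cdot,y)\,r(dy)\Big)\le\int\operatorname{Ent}_p\big(h(\cdot,y)\big)\,r(dy)\le W\int\operatorname{Ent}_r\big(h(y,\cdot)\big)\,p(dy).$$

The last integral equals $K(y_1\mid z)$. □

**Lemma 2.** *There are $L\ge1$ and $C$, depending only on $\kappa$, such that every law with finite KL divergence from the reference law $\pi$ satisfies*

$$K(\mathbf z)\le C\sum_S K(z_S\mid z_{S^c}),$$

*where $S$ runs over the residue classes modulo $L+1$.*

*Proof.* Put $k_t=K(z_t\mid z_{<t})$ and $e_t=K(z_t\mid z_{<t},z_{t+1:t+L})$. The chain rule and (5) give $K(z_S\mid z_{S^c})\ge\sum_{t\in S}e_t$. It therefore suffices to show that $\sum_tk_t\le C\sum_te_t$.

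Condition on $z_{<t}$, and let $X=z_t$ and $X'=z_{t+L}$. Let $\ell$ be the ratio of their joint density to the product of their marginal densities under $\pi$. The bounds on $Q_t$ give

$$|\ell-1|\le\epsilon:=\kappa^{12}(1-\kappa^{-6})^{L-1}.$$

Choose $L$ so that $(L+2)\epsilon\le1/2$. By Jensen's inequality,

$$K(X\mid X')\ge K(X)-\log\int\ell\,d\nu_X\,d\nu_{X'}.$$

The function $\ell-1$ integrates to zero against either marginal of $\pi$. Pinsker's inequality thus gives

$$\int\ell\,d\nu_Xd\nu_{X'}-1=\int(\ell-1)\,d(\nu_X-\pi_X)\,d(\nu_{X'}-\pi_{X'})\le\epsilon\big(K(X)+K(X')\big).$$

Averaging over $z_{<t}$ and using the chain rule, we obtain

$$(1-\epsilon)k_t\le K(z_{t:t+L-1}\mid z_{<t},z_{t+L})+\epsilon\,(k_t+\dots+k_{t+L}).\tag{6}$$

For a product measure, entropy is at most the sum of the expected single-coordinate entropies. The conditional law of the block in (6) under $\pi$ is within a constant factor of a product measure. The variational formula for $\operatorname{Ent}$ transfers the inequality to this law at the cost of a constant. Hence, using (5),

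$$K(z_{t:t+L-1}\mid z_{<t},z_{t+L})\le C\sum_{s=t}^{t+L-1}K(z_s\mid z_{<s},z_{s+1:t+L})\le C\sum_{s=t}^{t+L-1}e_s.$$

Summing (6) over $t$ gives $\frac12\sum_tk_t\le CL\sum_te_t$. □

*Proof of **Theorem** 1.* Use $\mathbb P$ as the reference law. Let $\nu$ have finite KL divergence and a density $g(Y)$ that depends only on the pools. Define

$$F_t=K(Y_t\mid\mathbf z,Y_{<t}),\qquad F=\sum_tF_t=K(Y\mid\mathbf z).$$

Let $S$ contain no two consecutive times. The laws $\nu$ and $\mathbb P$ agree conditionally on $Y$. Expanding $K(z_S,Y\mid z_{S^c})$ in both orders therefore gives

$$K(z_S\mid z_{S^c})+F=K(Y\mid z_{S^c})=\sum_tK(Y_t\mid\mathcal B_t),\qquad\mathcal B_t=(z_{S^c},Y_{<t}).\tag{7}$$

For $t\notin S$, the $t$th term is at most $F_t$ by (5).

For $t\in S$, condition on $\mathcal B_t$. Under $\mathbb P$, the state $z_t$ has density

$$p\propto M_t(z_{t-1},\cdot)\,G_t(\cdot)\,M_{t+1}(\cdot,z_{t+1}),$$

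and the fresh particles are independent draws from $r_t$. The ratio $p/r_t$ varies by a factor of at most $W=\kappa^8$.

The later pools are generated from $z_{>t}$ and $Y_{\le t}$, and $z_{>t}$ is independent of $(z_t,Y_t)$ given $\mathcal B_t$. Consequently $\mathbb E[g\mid\mathcal B_t,z_t,Y_t]$ depends on $(z_t,Y_t)$ only through the unordered pool $Y_t$. Lemma 1 thus applies conditionally on $\mathcal B_t$. Together with (5), it yields

$$K(Y_t\mid\mathcal B_t)=K(z_t\mid\mathcal B_t)+K(Y_t\mid z_t,\mathcal B_t)\le\Big(1+\frac W{N-1}\Big)F_t.$$

Substituting into (7) gives $K(z_S\mid z_{S^c})\le\frac W{N-1}\sum_{t\in S}F_t$. By Lemma 2, $K(\mathbf z)\le AF/(N-1)$ for some $A\ge W$. Since $K(\mathbf z)+F=K(Y)$, we conclude that

$$K(\mathbf z)\le\frac A{A+N-1}\,K(Y).\tag{8}$$

Now take $g=\mathbb E[\frac{d\mu}{d\pi}(\mathbf z)\mid Y]$. Then $\mathbf z$ has law $\mu P_N$ under $\nu$, and $K(Y)\le D_{\mathrm{KL}}(\mu\parallel\pi)$ by data processing. This proves the contraction.

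Taking $g=1+sg_0$ in (8), with $g_0$ bounded and centered, and letting $s\to0$ bounds the second supremum in (3). This gives the upper bound on $\rho_N$.

For the lower bound, take $g=\sum_{y\in Y_1}f(y)$ with $f$ bounded and $\mathbb V[f(z_1)]>0$. Then $\mathbb E[g\mid\mathbf z]$ equals $f(z_1)$ plus a constant. Since $r_1\le\kappa^7Q_1$, we also have $\mathbb V[g]\le(1+\kappa^7(N-1))\,\mathbb V[f(z_1)]$. □

### A.2 Proof of Theorem 2

Put $\eta=A/(A+N-1)$. By concavity, $\eta\le N^{-1/A}$. Given the pools and the entries selected at all other times, Step 2 selects the retained entry of $Y_t$ with probability at least $1/(WN)$ and at most $W/(W+N-1)\le\eta$.

**Upper Bound** Run $k$ transitions from any path. Let $E$ be the event that every coordinate is replaced by a fresh particle at least once. Its complement has probability at most $T\eta^k$.

On $E$, each final coordinate is one of at most $kN$ fresh particles. Any fixed choice of these $T$ particles has joint density at most $\kappa^T$. The law of the final path, restricted to $E$, therefore has density at most $(\kappa^7kN)^T$ relative to $\pi$.

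Completing this restriction with a multiple of $\pi$ gives a law $\mu$ with $D_{\mathrm{KL}}(\mu\parallel\pi)\le T\log(2\kappa^7kN)$. Theorem 1 and Pinsker's inequality give

$$\|P_N^{2k}(\mathbf z,\cdot)-\pi\|_{\mathrm{TV}}\le T\eta^k+\sqrt{T\eta^k\log(2\kappa^7kN)}\le CT\,N^{-k/(4A)}.$$

The last step uses $\log(2\kappa^7kN)\le CN^{k/(2A)}$. This proves the upper bound.

**Lower Bound** By sequential conditioning, the indicators of selecting the retained entry dominate independent Bernoulli variables with parameter $1/(WN)$. Hence some coordinate survives $k$ transitions with probability at least $1-\exp(-T(WN)^{-k})$. This exceeds $1/2$ when $k\le\log T/\log(WN)$. On atomless spaces, a draw from $\pi$ almost surely shares no coordinate with the initial path. □

### A.3 Proof of Theorem 3

Expectations and $L^2$ norms refer to $\mathbb P$. Constants depend only on $N,a,b,\bar m,m$ and, where indicated, on a level $R$. Write $\mathcal C_t(R)=\{U_t\le R\}$.

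We use three facts. The first two follow from Step 1. The third follows from (2) and $\pi(z_{\le t})\propto\beta_t(z_t)\prod_{s\le t}M_sG_s$.

- **(F1)** Given $z_t$, the future $z_{>t}$ is independent of $(z_{<t},Y_{\le t})$.
- **(F2)** Given $(z_{t:s},Y_{<t})$, the pools $Y_{t:s}$ are independent of the rest of $\mathbf z$.
- **(F3)** Given $Y_{<t}$, the density of $z_t$ is proportional to $r_tG_t\beta_t$. Given $Y_{\le t}$, the state $z_t$ is an entry of $Y_t$ chosen with probability proportional to $G_t\beta_t$. In both cases, $z_{<t}$ is then generated by backward sampling.

**Lemma 3.** *Let $X_j\ge0$ and $\chi_j\in[0,1]$ be adapted to a filtration $(\mathcal F_j)$. Suppose that $\mathbb E[X_{j+1}\mid\mathcal F_j]\le\theta X_j+C_1$, where $\theta<1\le C_1$. Suppose also that $\mathbb E[\chi_{j+1}\mid\mathcal F_j]\le1-\epsilon$ on $\{X_j\le2C_1/(1-\theta)\}$, where $\epsilon>0$. Then*

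$$\mathbb E[\chi_1\cdots\chi_n\mid\mathcal F_0]\le\tau^n(1+X_0)\quad\text{for some }\tau=\tau(\theta,C_1,\epsilon)<1.$$

*Proof.* Let $\zeta=\epsilon/(2C_1)$. The conditional mean of $\chi_{j+1}(1+\zeta X_{j+1})$ is at most $1-\epsilon/2+\zeta\theta X_j$ on the stated event, and at most $1+\zeta(1+\theta)X_j/2$ off it. In both cases it is at most $\tau(1+\zeta X_j)$ for a suitable $\tau<1$. Iterating proves the claim. □

Define $H_t=\log(\sup\beta_t/\beta_t)\ge0$ and $\Psi_t=U_t+H_t$.

**Lemma 4.** *There are $C$ and $\theta<1$ such that*

$$H_t\le C(1+U_t),\qquad\int Q_t(z,z')\Psi_t(z')\,dz'\le\theta\,\Psi_{t-1}(z)+C.$$

*For all large $R$, both the measure of $\mathcal C_t(R)$ and the values of $Q_t$ on $\mathcal C_{t-1}(R)\times\mathcal C_t(R)$ lie between positive constants that depend on $R$ but not on $t$ or $T$.*

*Proof.* Let $R_0=4(1+b/(1-a))$. By B1 and Markov's inequality, $M_t$ moves every point of $\mathcal C_{t-1}(R_0)$ into $\mathcal C_t(R_0)$ with probability at least $3(1-a)/4$. In particular, these sets are nonempty, and B2 gives the bounds on their measure. Moreover, $J_t=\inf_{\mathcal C_t(R_0)}\beta_t$ satisfies $J_t\ge c_0J_{t+1}$ for some $c_0>0$.

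Choose $R_1\ge R_0$ with $e^{-R_1}\le c_0/2$. Splitting according to the first $s>t$ with $U_s\le R_1$ gives

$$\sup\beta_t\le\sum_{s>t}e^{-R_1(s-t-1)}\,\bar m\int_{\mathcal C_s(R_1)}G_s\beta_s\le\frac{\bar m}{m(R_1)}\sum_{s>t}e^{-R_1(s-t-1)}J_{s-1}\le CJ_t.$$

Now start the dynamics $M$ at a point $z$ with $U_t(z)=u$. Let $j\ge1$ be the least integer with $a^ju\le1$. By B1, the expectation of $\sum_{i=1}^jU_{t+i}$ is at most $C(1+u)$, and that of $U_{t+j}$ is at most $R_0/4$. Markov's inequality gives

$$\beta_t(z)\ge\tfrac12e^{-4C(1+u)}J_{t+j}.$$

Since $G\le1$, we have $CJ_{t+j}\ge\sup\beta_{t+j}\ge\sup\beta_t$. This proves the bound on $H_t$.

The same estimates show that $\ell_t=\log(\sup\beta_t/\sup\beta_{t-1})$ lies in $[0,C]$. We can write

$$Q_t(z,z')=M_t(z,z')\exp\big(H_{t-1}(z)+\ell_t-\Psi_t(z')\big),$$

which gives the bounds on $Q_t$. Nonnegativity of $D_{\mathrm{KL}}(Q_t(z,\cdot)\parallel M_t(z,\cdot))$ gives $\int Q_t\Psi_t\le H_{t-1}+\ell_t$. Finally, $H\le C(1+\Psi-H)$ implies $H\le\frac C{1+C}(1+\Psi)$. □

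**Lemma 5.** *Let $v_t=\min_{y\in Y_t}U_t(y)$ and $v_0=0$. For every path $\mathbf z$, each fresh particle $y$ of $Y_t$ satisfies $\mathbb E[U_t(y)\mid\mathbf z]\le C$. In particular, $\mathbb E[v_t\mid\mathbf z]\le C$. Moreover,*

$$\mathbb E[\Psi_t(z_t)\mid Y_{\le t}]\le C(1+v_t),\qquad\mathbb E\Big[\sum_{y\in Y_t}U_t(y)\,\Big|\,Y_{<t}\Big]\le C(1+v_{t-1}).$$

*Proof.* The average of numbers $u_1,\dots,u_N$ with weights proportional to $e^{-u_i}$ is at most $\min_iu_i+\log N$. Hence (2) and B1 give, for a fresh particle $y$,

$$\mathbb E[U_t(y)\mid\mathbf z,Y_{<t}]\le a(v_{t-1}+\log N)+b.\tag{9}$$

Since $v_t\le U_t(y)$ and $a<1$, iteration proves the first claim. By (F3), the same inequality for weighted averages gives $\mathbb E[\Psi_t(z_t)\mid Y_{\le t}]\le\min_{Y_t}\Psi_t+\log N$. This is at most $C(1+v_t)$ by Lemma 4. The last claim follows from this bound at time $t-1$, Lemma 4 and (9). □

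For a random variable $\xi$, write $\Delta_t\xi=\mathbb E[\xi\mid Y_{\le t}]-\mathbb E[\xi\mid Y_{<t}]$. Fix a centered $f\in L^2(\pi)$, so that

$$\mathbb V[\mathbb E[f\mid Y]]=\sum_t\|\Delta_tf\|^2.$$

Define the events

$$E_t=\{v_{t-1}\le\sqrt R,\ Y_t\subset\mathcal C_t(R)\}.$$

**Lemma 6.** *For all sufficiently large $R$, uniformly in $T$ and $f$,*

$$\sum_t\|\mathbf 1_{E_t^c}\,\Delta_tf\|^2\le\tfrac18\|f\|^2.$$

*Proof.* Constants in this proof do not depend on $R$. Put $\xi_t=\mathbf 1_{E_t^c}\Delta_tf$ and $\varphi_t=\mathbb E[\Delta_t\xi_t\mid\mathbf z]$. By (F2), $\varphi_t$ is a function of $z_{\le t}$. Since $\Delta_t$ is an orthogonal projection,

$$\sum_t\|\xi_t\|^2=\Big\langle\sum_t\varphi_t,\,f\Big\rangle.\tag{10}$$

We show that the $\varphi_t$ are small and almost orthogonal.

*Step 1: a weighted bound.* Let $\xi$ be any function of $Y_{\le t}$. Cauchy-Schwarz and Lemma 5 give $\mathbb E[\xi\mid\mathbf z]^2\le C\,\mathbb E[\xi^2/(1+v_t)\mid\mathbf z]$. Multiply by $1+\Psi_t(z_t)$, take expectations, and condition on $Y_{\le t}$. Lemma 5 then yields

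$$\mathbb E\big[(1+\Psi_t(z_t))\,\mathbb E[\xi\mid\mathbf z]^2\big]\le C\|\xi\|^2.\tag{11}$$

*Step 2: smallness.* By (11), the event $\{U_t(z_t)>R\}$ contributes at most $C\|\xi_t\|^2/R$ to $\|\mathbb E[\xi_t\mid\mathbf z]\|^2$. On its complement, Lemma 5 gives $\mathbb P(E_t^c\mid\mathbf z)\le CR^{-1/2}$, so

$$\mathbb E[\xi_t\mid\mathbf z]^2\le CR^{-1/2}\,\mathbb E[\xi_t^2\mid\mathbf z].$$

Next, Lemma 5 gives $\mathbb P(E_t^c\mid Y_{<t})\le C(1+v_{t-1})R^{-1/2}$. Thus $\xi'_t=\mathbb E[\xi_t\mid Y_{<t}]$ satisfies

$$\frac{\xi_t'^2}{1+v_{t-1}}\le CR^{-1/2}\,\mathbb E[\xi_t^2\mid Y_{<t}].$$

The Cauchy-Schwarz bound of Step 1, at time $t-1$, gives $\|\mathbb E[\xi'_t\mid\mathbf z]\|^2\le CR^{-1/2}\|\xi_t\|^2$. Altogether,

$$\|\varphi_t\|^2\le CR^{-1/2}\|\xi_t\|^2.\tag{12}$$

*Step 3: forgetting.* Let $s<t$, and let $\varphi$ be a function of $z_{\le s}$. Backward sampling from an entry of $Y_{t-1}$ defines a law for $z_{\le s}$. Let $\delta$ be the largest total variation distance between two such laws. It is a function of $Y_{<t}$.

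By (F3), the laws of $z_{\le s}$ given $Y_{\le t}$ and given $Y_{<t}$ are both mixtures of these laws. Cauchy-Schwarz therefore gives

$$(\Delta_t\varphi)^2\le2\delta\,\big(\mathbb E[\varphi^2\mid Y_{\le t}]+\mathbb E[\varphi^2\mid Y_{<t}]\big),\qquad\text{so}\quad\|\Delta_t\varphi\|^2\le4\,\mathbb E[\delta\varphi^2].$$

Suppose that all entries of two consecutive pools satisfy $U\le R_2$. By B2, the backward step between them contracts total variation by a factor $1-\epsilon(R_2)<1$.

Apply Lemma 3 with $\mathcal F_j=\sigma(z_{\le s+2j},Y_{\le s+2j})$ and $X_j=\Psi_{s+2j}(z_{s+2j})$. Let $\chi_j=1-\epsilon(R_2)$ if $Y_{s+2j-1}$ and $Y_{s+2j}$ are such a pair, and $\chi_j=1$ otherwise. The drift hypothesis follows from (F1) and Lemma 4.

For the other hypothesis, use (9), $v_i\le U_i(z_i)$ and Lemma 4. They show that the sum of $U$ over the next two pools has conditional mean at most $C(1+X_j)$. A sufficiently large constant $R_2$ therefore makes the next pair contracting with probability at least $1/2$ on the event in Lemma 3.

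Since $\delta\le\prod_{j:\,s+2j<t}\chi_j$, we obtain $\mathbb E[\delta\mid z_{\le s}]\le C\tau^{2(t-s)}(1+\Psi_s(z_s))$ for some $\tau<1$. Taking $\varphi=\varphi_s$ and using (11),

$$|\langle\varphi_s,\varphi_t\rangle|=|\langle\Delta_t\varphi_s,\xi_t\rangle|\le C\tau^{t-s}\|\xi_s\|\,\|\xi_t\|.\tag{13}$$

*Step 4: summation.* By (12) and (13),

$$\Big\|\sum_t\varphi_t\Big\|^2\le C\sum_{j\in\mathbb Z}\min\big(R^{-1/2},\tau^{|j|}\big)\sum_t\|\xi_t\|^2.$$

For large $R$, the right side is at most $\frac18\sum_t\|\xi_t\|^2$. Cauchy-Schwarz in (10) finishes the proof. □

Fix $R$ as in Lemma 6. By Lemma 5, we may take it so large that $\mathbb P(E_t\mid Y_{<t})\ge1/2$ whenever $v_{t-1}\le\sqrt R$. Constants may now depend on $R$. Define

$$f_t=\mathbb E[f\mid z_{\le t}],\qquad g_t=\mathbb E[f\mid z_{\ge t},Y].$$

**Lemma 7.** *There are constants $L$ and $C$ such that, for every $t$,*

$$\|\Delta_tf\|^2\le2\|\mathbf 1_{E_t^c}\Delta_tf\|^2+\frac1{4L}\|f_{t+L}-f_t\|^2+C\|g_t-g_{t+L}\|^2.$$

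*Proof.* On $\{v_{t-1}>\sqrt R\}$, the event $E_t^c$ holds, so the first term accounts for this case. In Steps 1 to 3, condition on $Y_{<t}$ with $v_{t-1}\le\sqrt R$.

Let $\mu$ be the conditional law of $z_t$, and let $\mathcal C=\mathcal C_t(R)$. Then $\mu(\mathcal C)\ge1/2$. By (F3), B2 and Lemma 4, for each $R'\ge R$ the density of $\mu$ lies between positive constants on $\mathcal C_t(R')$.

*Step 1: reduction to the bulk.* Since $\Delta_tf$ is centered and $E_t$ has probability at least $1/2$, Cauchy-Schwarz gives

$$\mathbb P(E_t)\,\mathbb E[\Delta_tf\mid E_t]^2\le\mathbb E[\mathbf 1_{E_t^c}(\Delta_tf)^2].$$

Let $h(z_t)=\mathbb E[f\mid z_t,Y_{<t}]$. By (F2), $\mathbb E[f\mid Y_{\le t}]=\mathbb E[h(z_t)\mid Y_{\le t}]$. Since $z_t\in\mathcal C$ on $E_t$, Jensen's inequality yields

$$\mathbb E[(\Delta_tf)^2]-2\,\mathbb E[\mathbf 1_{E_t^c}(\Delta_tf)^2]\le\min_c\int_{\mathcal C}(h-c)^2d\mu\le\iint_{\mathcal C^2}\big(h(y)-h(y')\big)^2\mu(dy)\,\mu(dy').\tag{14}$$

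*Step 2: coupling two futures.* Run two copies of the chain $Q$ from $y,y'\in\mathcal C$. By Lemma 4, they can be merged with probability bounded below whenever the sum of their $\Psi$ values is bounded. Apply Lemma 3 with $X_j$ equal to this sum and $\chi_j$ the indicator that the copies differ. It shows that their laws at time $t+L$ are within $C\tau^L$ in total variation.

Now construct two paths $\omega,\omega'$ on the times $t,\dots,t+L$, starting at $y,y'$. Couple their endpoints maximally, and draw the intermediate states independently from the two bridge laws. Let $D$ be the event that the endpoints agree and that both paths satisfy $U\le R'$ throughout. By Lemma 4,

$$\mathbb P(D^c)\le C\tau^L+CL/R'.$$

Choose $L$, and then $R'\ge R$, so that this is at most $\epsilon=1/(128L)$.

Let $\bar h(z_{t:t+L})=\mathbb E[f\mid z_{t:t+L},Y_{<t}]$. Given $z_t=y$, it has mean $h(y)$; let $\sigma^2(y)$ be its variance. Since $\bar h(\omega)-h(y)$ and $\bar h(\omega')-h(y')$ are centered,

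$$\mathbb P(D)\big(h(y)-h(y')\big)=\mathbb E\big[\mathbf 1_D(\bar h(\omega)-\bar h(\omega'))\big]+\mathbb E\big[\mathbf 1_{D^c}\big(\bar h(\omega)-h(y)-\bar h(\omega')+h(y')\big)\big].$$

Squaring and using $\mathbb P(D)\ge1/2$ gives

$$\big(h(y)-h(y')\big)^2\le8\,\mathbb E\big[\mathbf 1_D(\bar h(\omega)-\bar h(\omega'))^2\big]+16\epsilon\big(\sigma^2(y)+\sigma^2(y')\big).\tag{15}$$

*Step 3: comparison with backward sampling.* Let $\Omega$ be the set of pairs of paths on $t,\dots,t+L$ that share their endpoint and satisfy $U\le R'$. Equip it with the product reference measure, counting the endpoint once. Put

$$I=\int_\Omega\big(\bar h(\omega)-\bar h(\omega')\big)^2.$$

On these sublevel sets, the densities of $\mu$, of $Q$ and of the endpoints lie between positive constants. The first term on the right of (15), integrated against $\mu\otimes\mu$ over $\mathcal C^2$, is therefore at most $CI$.

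Next, let $z'_{t:t+L-1}$ be drawn by backward sampling from $z'_{t+L}=z_{t+L}$. By (F3), the blocks $z_{t:t+L}$ and $z'_{t:t+L}$ are independent and identically distributed given $(z_{t+L},Y_{<t+L})$. Their joint law dominates a constant multiple of the reference measure on $\Omega$, for three reasons:

- The density of $z_{t:t+L}$ is bounded below on these sublevel sets.
- The first fresh particle of each pool has density bounded below on $\{U\le R'\}$, because the preceding pool contains a point with $U\le R'$.
- Each backward step selects that particle with probability at least $e^{-R'}m(R')/(N\bar m)$.

It follows that $I\le C\,\mathbb E\big[\mathbb V[\bar h\mid z_{t+L},Y_{<t+L}]\bigm|Y_{<t}\big]$.

*Step 4: identification with martingale increments.* Combine (14), (15) and Step 3, and average over $Y_{<t}$. Since $32\epsilon=1/(4L)$,

$$\|\Delta_tf\|^2\le2\|\mathbf 1_{E_t^c}\Delta_tf\|^2+\frac1{4L}\|\bar h-h\|^2+C\big\|\bar h-\mathbb E[\bar h\mid z_{t+L},Y_{<t+L}]\big\|^2.$$

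By (F2), $g_s=\mathbb E[f\mid z_{\ge s},Y_{<s}]$. Using (F1) and (F2), we get

$$\bar h-h=\mathbb E[f_{t+L}-f_t\mid z_{t:t+L},Y_{<t}],$$

$$\bar h-\mathbb E[\bar h\mid z_{t+L},Y_{<t+L}]=\mathbb E[g_t-g_{t+L}\mid z_{t:t+L},Y_{<t+L}].$$

Conditional expectation is a contraction in $L^2$, which proves the lemma. □

*Proof of **Theorem** 3.* The sequence $f_t$ is a martingale. The sequence $g_t$ is a reverse martingale with $g_1=f$ and $g_t=\mathbb E[f\mid Y]$ for $t>T$. Orthogonality of increments gives

$$\sum_t\|f_{t+L}-f_t\|^2\le L\|f\|^2,\qquad\sum_t\|g_t-g_{t+L}\|^2\le L\,\mathbb E[\mathbb V[f\mid Y]].$$

Summing Lemma 7 over $t$ and applying Lemma 6, we find

$$\mathbb V[\mathbb E[f\mid Y]]\le\tfrac12\|f\|^2+CL\,\mathbb E[\mathbb V[f\mid Y]].$$

The law of total variance now gives $\mathbb E[\mathbb V[f\mid Y]]\ge\|f\|^2/(2+2CL)$. By (3), the spectral gap is at least $1/(2+2CL)$, which does not depend on $T$. □
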